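# Reasoning about Randomised Human-Friendly Strategies in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural strategies are short lists of guarded actions, whose guards may be regular expressions over the past. Belardinelli et al. (2022) showed that model checking their quantitative Natural Strategy Logic is PSPACE-complete, for deterministic games, pure strategies and unary bounds on strategy size. We extend the logic to stochastic games, strategies with real probabilities, and expected, discounted and long-run average values of linear-time formulas. We assume that the connectives have arithmetic terms of polynomial depth, constructible in polynomial space. For strategies with recall, we prove that exact model checking is still PSPACE-complete when the size bounds are unary and a nesting measure, the randomisation depth, is bounded by a constant. With binary bounds and arbitrary depth it is EXPSPACE-complete. Both lower bounds hold in the original logic, for one sentence in which only the size bounds vary. As a consequence, the upper bound for memoryless Probabilistic Strategy Logic drops from triply to singly exponential space.

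## 1 Introduction

Logics such as ATL (Alur et al., 2002) and Strategy Logic (Mogavero et al., 2014) specify what the agents of a system can achieve. Their strategies are arbitrary functions of the history. *Natural strategies* (Jamroga et al., 2019a,b) are instead lists of rules of bounded size, which a person or a simple program could follow.

Belardinelli et al. (2022) combined natural strategies with quantitative semantics and imperfect information in the logic NatSL[$\mathcal F$], and applied it to repeated keyword auctions. Their main complexity theorem states that model checking NatSL[$\mathcal F$] with recall is PSPACE-complete.

That theorem has two limitations. First, games and strategies are deterministic, whereas clicks are random and equilibria may require randomised bids. The authors list a probabilistic extension as their first direction for future work. Second, space is measured in the value of the size bound $k$, so the theorem does not determine the complexity when $k$ is written in binary.

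Randomisation raises a specific difficulty. Natural strategies with recall induce Markov chains of exponential size, and randomised strategies cannot be enumerated. A direct translation into real arithmetic needs a variable for each state of the chain. We avoid these variables by computing values with terms of polynomial depth in the probabilities that occur in the rules.

**Contribution.** We define PNatSL[$\mathcal F$], which extends NatSL[$\mathcal F$] with stochastic transitions, randomised strategies, knowledge, and expectations of quantitative path formulas. Let $n$ be the input length plus the largest size bound. Let $d$ be the randomisation depth of the sentence (Definition 3). It is $0$ for all of NatSL[$\mathcal F$] and $2$ for the existence of a randomised Nash equilibrium.

Under an effectiveness assumption (H) on $\mathcal F$, model checking takes space $n^{O(d+1)}$. For strategies with recall, Theorem 1 gives the following picture.

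| Size bounds | Randomisation depth | Model checking |
|---|---|---|
| unary | bounded by any constant | PSPACE-complete |
| binary | arbitrary | EXPSPACE-complete |

Both lower bounds hold for NatSL[$\mathcal F$] with three agents, three quantifiers and one reachability goal. The restriction on $d$ in the first row is necessary unless PSPACE = NEXPTIME. The upper bounds extend to games described by circuits, provided that no randomised quantifier occurs inside an expectation.

### 1.1 Related work

Two probabilistic logics are closest to ours. For Probabilistic Strategy Logic (PSL) with memoryless strategies, Aminof et al. (2019) use space exponential in the game and triply exponential in the formula. Berthon et al. (2024) introduce randomised natural strategies and give a 3EXPSPACE bound for their logic NatPATL\*, with or without recall. We improve the bound for memoryless PSL to EXPSPACE, and that for memoryless NatPATL\* to PSPACE. NatPATL\* with recall allows opponents of unbounded size and is not covered here.

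Baier et al. (2012) obtain EXPSPACE for Stochastic Game Logic with memoryless randomised strategies. Hutschenreiter et al. (2017) obtain PSPACE for existential PCTL queries on explicit parametric Markov chains. Aruta et al. (2025) study a fuzzy ATL with natural strategies and unary bounds, and leave binary bounds open. For succinct games and unrestricted memoryless strategies, He et al. (2026) show that epistemic Strategy Logic is AEXP(poly)-complete.

Our proofs build on several known ideas. Lemma 1 is the slicing argument of Cucker and Grigoriev (1997), as presented by Koiran and Perifel (2009, Proposition 6). Lemma 3 is a quantitative and parametric version of the chain transformation of Courcoubetis and Yannakakis (1995). It indexes truth values in the manner of Almagor et al. (2016). The lower bound adapts the two-process construction of Pnueli and Rosner (1990) to strategies of bounded size, using regular-expression techniques of Stockmeyer and Meyer (1973).

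**Outline.** Sec. 2 gives the background and Sec. 3 defines the logic. Sec. 4 illustrates it on keyword auctions, and Sec. 5 relates it to NatSL[$\mathcal F$] and PSL. Sec. 6 proves the complexity results, and Sec. 7 lists open questions.

## 2 Preliminaries

Let $\mathrm{AP}$ and $\mathrm{Ag}$ be finite sets of propositions and agents, and let $\mathcal F$ be a finite set of functions $[-1,1]^m\to[-1,1]$ of various arities. We assume that $\mathcal F$ contains $\top=1$, $\neg x=-x$ and $x\vee y=\max(x,y)$. We write $[A]$ for $1$ if $A$ holds and $0$ otherwise.

### 2.1 Stochastic Weighted Concurrent Game Structures

**Definition 1.** A *game* is a tuple $\mathcal G=(\mathrm{Ac},V,L,\delta,\ell,(\sim_a)_{a\in\mathrm{Ag}})$ where:

1. $\mathrm{Ac}$ and $V$ are finite sets of actions and states;
2. $L(a,v)\subseteq\mathrm{Ac}$ is the set of actions available to $a$ in $v$;
3. $\delta(v,\mathbf c)$ is a rational distribution on $V$, for each profile $\mathbf c$ of available actions;
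4. $\ell(v,p)\in[-1,1]$ is the rational weight of $p$ in $v$;
5. $\sim_a$ is an equivalence relation on $V$, and $v\sim_a w$ implies $L(a,v)=L(a,w)$.

Each agent is assumed to have an action that is available everywhere. The game is *deterministic* if every $\delta(v,\mathbf c)$ is a point distribution. A *history* is a nonempty finite sequence of states. A *play* $\pi=\pi_0\pi_1\cdots$ is an infinite one, and $\pi_{\ge i}$ is its suffix from time $i$.

### 2.2 Natural Strategies

The *conditions* $b$ of agent $a$ are given by

$$b::=\top\mid K_a\beta\mid f(b,\dots,b),\qquad \beta::=p\mid f(\beta,\dots,\beta)\mid K_{a'}\beta .$$

They are evaluated in states: $p$ by its weight, $f\in\mathcal F$ by application, and $K_{a'}$ by the minimum over the $\sim_{a'}$-class. A condition *holds* if its value is $1$. For a condition of $a$, this depends only on the $\sim_a$-class of the state.

A *guard* is a regular expression over conditions. A history $v_0\cdots v_i$ *matches* it if its language has a word $b_0\cdots b_i$ such that each $b_j$ holds in $v_j$.

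A *natural strategy with recall* is a list of rules $(r_1,\mu_1),\dots,(r_m,\mu_m)$, where the $r_i$ are guards, $r_m=\top^*$, and the $\mu_i$ are real distributions on $\mathrm{Ac}$. The support of $\mu_i$ must be available at the end of every history matching $r_i$. The agent draws her action from the first rule whose guard is matched. The strategy is *pure* if all $\mu_i$ are point distributions. In a *memoryless* strategy, each guard is a single condition tested in the current state, and the last guard is $\top$.

**Complexity and memory.** The *complexity* of a strategy is the total number of nodes in the syntax trees of its guards. The *positions* of a strategy are the occurrences of conditions as letters of its guards. Its *memory* after a history is the set of positions that the position (Glushkov) automata of the guards can reach on that history. The memory determines the selected rule. The next memory depends only on the current memory and the next state. A strategy of complexity $k$ has at most $2^k$ memories.

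### 2.3 Terms and Real Arithmetic

A *term* is a tree built from $0$, $1$ and real variables with $+,-,\times,/$ and $\operatorname{sgn}$, where $x/0=0$. Comparisons, minima, maxima and case distinctions have terms of constant depth. For example, $[x\le y]=1-(z+z^2)/2$ with $z=\operatorname{sgn}(x-y)$. A rational with $b$ bits has depth $O(b)$. A sum, product or maximum of $M$ terms adds depth $O(\log M)$.

A *constraint* is a Boolean combination of sign conditions on integer polynomials. Polynomials are expanded, with binary coefficients and unary exponents.

Space always means work space, so inputs and outputs may be longer than the space bound. We use the usual composition principle: $r$ layers of transducers, each using space $s$ on inputs of length at most $2^s$, can be run in space $O(rs)$ by recomputing bits on demand. We also use three published results, in which $m\ge1$ and $s,M\ge 2$.

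**Fact 1** (Berkowitz, 1984). The coefficients of the characteristic polynomial of an $M\times M$ matrix have terms of depth $O(\log^2M)$, printable in space $(\log M)^{O(1)}$. By Cramer's rule, so do the entries of the inverse of an invertible matrix.

**Fact 2** (Renegar, 1992, Part I, Proposition 4.1; see Koiran and Perifel, 2009, Theorem 1). Take at most $2^s$ integer polynomials in $m$ variables, with degrees and coefficient lengths at most $2^s$. They realise $2^{O(ms)}$ sign vectors on $\mathbb R^m$, and these can be listed in space $(ms)^{O(1)}$.

**Fact 3** (Renegar, 1992, Part I, Theorem 1.2, for one quantifier block). Let $\Theta(\mathbf x,\mathbf x')$ be a constraint of length at most $2^s$ in $m$ variables. A constraint equivalent to $\exists\mathbf x'\,\Theta$, of length $2^{O(m^2s)}$, can be computed in space $(ms)^{O(1)}$.

Renegar states his bounds as parallel time in the bit model. The space bounds follow from the standard simulation of parallel time by space (Borodin, 1977).

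## 3 Probabilistic Natural Strategy Logic

### 3.1 PNatSL[$\mathcal F$] Syntax

**Definition 2.** State formulas $\varphi$ and path formulas $\psi$ are given by

$$
\begin{aligned}
\varphi&::=p\mid f(\varphi,\dots,\varphi)\mid K_a\varphi\mid (a,s)\varphi\mid \exists s^{\le k}\varphi\mid \tilde\exists(s_1^{\le k_1},\dots,s_r^{\le k_r})\varphi\mid \mathbb E^\lambda\psi,\\
\psi&::=\varphi\mid f(\psi,\dots,\psi)\mid \mathbf X\psi\mid\psi\,\mathbf U\,\psi,
\end{aligned}
$$

where $\lambda\in[0,1]$ is rational and all size bounds are at least $2$.

The quantifier $\exists$ is *pure*, and $\tilde\exists$ is *randomised*. Each variable belongs to an agent. In a binding $(a,s)$, $s$ is either a variable of $a$ or an explicit strategy of $a$ with rational probabilities. Agents with the same observation relation and available actions may share variables. In a *sentence*, all variables are quantified and each $\mathbb E^\lambda$ is in the scope of a binding for every agent. The operators $\wedge,\forall,\tilde\forall,\mathbf F$ are the usual abbreviations.

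The *arguments* of a state formula are its immediate state subformulas. For $\mathbb E^\lambda\psi$, these are the maximal state subformulas of $\psi$.

**Definition 3.** The *randomisation depth* $d(\varphi)$ is $0$ if $\varphi$ contains no randomised quantifier. Otherwise, let $d'$ be the largest depth of an argument of $\varphi$. Then $d(\varphi)=d'$ if the main operator is $\neg$, $\vee$, $K_a$, a binding or a pure quantifier, and $d(\varphi)=d'+1$ in all other cases.

Thus $d$ places no limit on pure quantifiers, or on anything inside the innermost randomised quantifiers.

### 3.2 PNatSL[$\mathcal F$] Semantics

Fix either the semantics with recall or the memoryless one. An assignment $\chi$ maps variables and agents to strategies of that kind, and we put $\chi(s)=s$ for an explicit strategy $s$. Let $\Pr_{\chi,v}$ be the measure on plays from $v$ obtained when the agents follow $\chi$, with independent random draws.

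**Definition 4.** Propositions, functions and $K_a$ are evaluated as in conditions. Moreover:

- $[\![(a,s)\varphi]\!]_\chi(v)=[\![\varphi]\!]_{\chi[a\mapsto\chi(s)]}(v)$.
- $[\![\exists s^{\le k}\varphi]\!]_\chi(v)$ is the maximum of $[\![\varphi]\!]_{\chi[s\mapsto\sigma]}(v)$ over pure strategies $\sigma$ of complexity at most $k$.
- $\tilde\exists$ likewise takes the supremum over all tuples of strategies, pure or not, within the given bounds.
- Let $e_i$ be the expectation of $[\![\psi]\!]_\chi(\pi_{\ge i})$ under $\Pr_{\chi,v}$. Then
$$[\![\mathbb E^\lambda\psi]\!]_\chi(v)=(1-\lambda)\sum_{i\ge0}\lambda^ie_i\quad(\lambda<1),\qquad [\![\mathbb E^1\psi]\!]_\chi(v)=\lim_{m\to\infty}\frac1m\sum_{i<m}e_i .$$

On a play $\pi$, a state formula is evaluated at $\pi_0$, $\mathbf X\psi$ has the value of $\psi$ on $\pi_{\ge1}$, and

$$[\![\psi_1\mathbf U\psi_2]\!]_\chi(\pi)=\sup_{i\ge 0}\min\Big([\![\psi_2]\!]_\chi(\pi_{\ge i}),\ \min_{j<i}[\![\psi_1]\!]_\chi(\pi_{\ge j})\Big).$$

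So $\mathbb E^0$ is the ordinary expectation and $\mathbb E^1$ is the long-run average. The proof of Lemma 3 shows that the limit exists. As in NatSL[$\mathcal F$], state formulas are evaluated at states, so each $\mathbb E^\lambda$ starts a new history. Memory persists throughout a path formula.

## 4 Repeated Keyword Auctions

In the auction model of Belardinelli et al. (2022), a state records the slot allocation, the prices and the valuations. We can now add a random click for each slot and let a formula $\mathrm{ut}_a$ give the realised utility of bidder $a$. Let $\le$ be the comparison function with values $\pm1$, and consider

$$\tilde\exists(s_a^{\le k})_{a\in\mathrm{Ag}}\bigwedge_{a\in\mathrm{Ag}}\tilde\forall t_a^{\le k}\Big[(\mathrm{Ag}_{-a},\mathbf s_{-a})(a,t_a)\,\mathbb E^\lambda\mathrm{ut}_a\ \le\ (\mathrm{Ag},\mathbf s)\,\mathbb E^\lambda\mathrm{ut}_a\Big].$$

Here $(\mathrm{Ag},\mathbf s)$ binds every agent to her variable, and $(\mathrm{Ag}_{-a},\mathbf s_{-a})$ does so for all agents except $a$.

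This sentence has value $1$ exactly when the infinitely repeated auction, with discounted or average utility, has a Nash equilibrium among the randomised strategies of complexity at most $k$. Its depth is $2$ for any number of bidders. By Corollary 1 below, it can be checked in space polynomial in $k$, the numbers of bidders, slots and possible bids, and the length of the numerical data. The explicit game, in contrast, has exponentially many states.

## 5 Expressivity

We read the outcome in NatSL[$\mathcal F$] as intended for recall: guards are matched against the history since the state of evaluation.

**Proposition 1.** *On deterministic games, every NatSL[$\mathcal F$] sentence has an equivalent PNatSL[$\mathcal F$] sentence of linear size and randomisation depth $0$.*

*Proof.* Put $\mathbb E^0$ in front of every temporal operator. Under pure strategies, $\Pr_{\chi,v}$ is concentrated on the unique outcome. The semantic clauses therefore agree, by induction on the formula. ∎

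In PSL, agents observe the state and share one set of actions. Formulas use propositions, Boolean connectives, quantifiers over randomised strategies, and comparisons of arithmetic expressions in the probabilities of path formulas under strategy profiles.

**Proposition 2.** *Model checking memoryless PSL reduces in polynomial time to model checking memoryless PNatSL[$\mathcal F$], with the functions of $\mathcal F$ given by terms in the input. The depth of the resulting sentence depends only on the PSL formula.*

*Proof.* Let every $\sim_a$ be equality, and add a proposition $p_v$ true only in $v$. Every memoryless strategy is then a natural one, with guards $K_ap_v$ and complexity at most $2|V|+1$. Translate strategy quantifiers to $\tilde\exists$ with this bound. The probability of a Boolean path formula $\psi$ is $(1+\mathbb E^0\psi)/2$ under the relevant bindings. Each comparison becomes one $\pm1$-valued function of the expectations in it, and this function has a term of polynomial size. ∎

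## 6 Model Checking

**Definition 5.** The *model-checking problem* takes a game, a state $v$, a sentence $\varphi$ and an interval $J$ with rational endpoints, and asks whether $[\![\varphi]\!](v)\in J$.

The game is given by tables. Let $N$ be the input length, including the list of function symbols and their arities in unary. Let $k$ be the largest size bound, and put $n=N+k$. Call a family of terms *shallow* if its terms have depth polynomial in $n$ and can be printed from the input in space polynomial in $n$. Our assumption is:

> **(H)** The functions in $\mathcal F$ are computed by shallow terms.

This holds for any fixed finite set of piecewise rational functions defined with rational coefficients, and for functions given by terms in the input.

It also covers the setting of Belardinelli et al. (2022), whose algorithm evaluates the functions and stores their values in polynomial space. Indeed, suppose that all values of formulas and conditions are rationals of at most $b=n^{O(1)}$ bits. A function $f$ computable in polynomial space can then be replaced by the shallow term $\sum_{\mathbf r}f(\mathbf r)[\mathbf x=\mathbf r]$. Here $\mathbf r$ ranges over the tuples of such rationals for which $f(\mathbf r)$ has at most $b$ bits.

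**Theorem 1.** *Assume (H). With or without recall, model checking PNatSL[$\mathcal F$] can be done in space $n^{O(d(\varphi)+1)}$. With recall:*

1. *For unary size bounds and randomisation depth at most any fixed constant, the problem is PSPACE-complete.*
2. *For binary size bounds and arbitrary randomisation depth, the problem is EXPSPACE-complete.*

*Both lower bounds hold for deterministic three-agent games with weights $\pm1$ and the NatSL[$\mathcal F$] sentence*

$$\exists s_1^{\le k}\,\exists s_2^{\le k}\,\forall s_3^{\le k'}\,(1,s_1)(2,s_2)(3,s_3)\,\mathbf F\,\mathsf{win}.\tag{1}$$

### 6.1 Lower Bounds

Fix a deterministic one-tape Turing machine that never moves left of its first cell. Let $w$ be a nonempty input on which it uses at most $S\ge|w|$ cells. We construct a game with $O(|w|)$ states, and bounds $k,k'$ polynomial in $S$, such that (1) holds exactly when $w$ is accepted.

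**Configurations.** Let $\Delta$ consist of the tape symbols and the pairs of a machine state and a tape symbol. Put $\Sigma=\Delta\cup\{\#\}$. A word in $\Delta^*$ is *initial* if it is the initial configuration on $w$, padded with any number of blanks. It is *accepting* if it contains the accepting state.

Let $\mathrm{next}(C)$ be obtained by applying the usual local rule $\mathrm{nx}:\Sigma\times\Delta\times\Sigma\to\Delta$ to the three-letter windows of $\#C\#$. Halting configurations and headless words are unchanged, and a head that leaves the word disappears. If $\mathrm{next}^i(C)$ is accepting for some $i$ and some initial $C$, then $w$ is accepted. Conversely, if $w$ is accepted, this happens for the initial word $C_0$ of length $S$.

**The game.** Agents 1 and 2 are *writers*, with action set $\Sigma$. Agent 3 has actions $0,1,2$. A state is a triple $(o_1,o_2,q)$, where $o_a\in\Sigma\cup\{\triangleright\}$ and $q$ is the state of a finite automaton, the *referee*. Initially $o_1=o_2=\#$.

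At each step, $o_a$ becomes the letter played by writer $a$, unless the referee *resets* her, in which case it becomes $\triangleright$. Writer $a$ observes only $o_a$, and agent 3 observes the whole state. There is a proposition for each value of each $o_a$.

Given a start time $t$, the *blocks* of a writer are her observed words strictly between consecutive times in $t=t_0<t_1<t_2<\cdots$, where $t_1,t_2,\dots$ are the later times at which she observes $\#$. Block $i$, for $i\ge 0$, *ends* at time $t_{i+1}$.

The referee has absorbing states *win* and *lose*, and $\mathsf{win}$ holds exactly in the former. It resets both writers at time 1. Until it is absorbed, it acts as follows.

- Suppose that the first nonzero action of agent 3 is $a$, played in the step to time $t$. Then *test* $(a,t)$ begins, and later actions of agent 3 are ignored. Writer $a$ is reset at time $t$, which starts her blocks and defines $t_1,t_2,\dots$. The other writer $\bar a$ is reset at time $t_1$.
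- At time $t_1$, the referee checks that block $0$ of $a$ is initial.
- At time $t_{i+1}$, for $i\ge1$, let $C$ be the word observed by $\bar a$ strictly between $t_i$ and $t_{i+1}$. The referee checks that $C\in\Delta^*$, that $\bar a$ now observes $\#$, and that block $i$ of $a$ equals $\mathrm{next}(C)$.
- A failed check leads to *lose*. A successful check of an accepting block leads to *win*.
- As long as no test has begun, the referee watches the blocks of writer 1 from time 1. It enters *win* when an accepting one ends.

These checks need a counter up to $|w|$, a window of three letters and a constant number of flags. Hence $|V|=O(|w|)$, and the game is constructible in polynomial time.

**If $w$ is accepted, then (1) holds.** In a guard of writer $a$, let a letter stand for the condition that $a$ knows $o_a$ to be that letter. Write $C_0\#=y_1\cdots y_{S+1}$. Each writer uses the following rules, in order:

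1. $(\top^*\cdot\triangleright\cdot\top^j,\ y_{j+1})$ for $j=0,\dots,S$;
2. $(\top^*\cdot b_1\cdot b_2\cdot b_3\cdot\top^{S-1},\ c)$ for $b_1\in\Sigma\cup\{\triangleright\}$ and $b_2,b_3\in\Sigma$, where $c=\#$ if $b_2=\#$, and otherwise $c=\mathrm{nx}(b_1,b_2,b_3)$ with $\triangleright$ read as $\#$;
3. $(\top^*,\#)$.

Let $k=O(S^2)$ bound the complexity of this list. After the most recent reset, the first group writes $C_0\#$. The second group computes each later letter from the window centred $S+1$ positions before it. So the writer produces $C_0\#\,\mathrm{next}(C_0)\#\cdots$. Every check succeeds and an accepting block eventually ends, whatever agent 3 does.

**If (1) holds, then $w$ is accepted.** Fix witnessing strategies for the writers. Let $\pi^{a,t}$ be the play in which the first nonzero action of agent 3 is $a$, in the step to time $t$. We first choose $k'$ so that every $\pi^{a,t}$ must reach *win*.

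Put $R=|V|\cdot4^k$. While agent 3 plays $0$, the state and the two writers' memories evolve deterministically among at most $R$ triples. Hence, for each $t$, there is $t'\le R$ such that $\pi^{a,t}_{\ge t-1}=\pi^{a,t'}_{\ge t'-1}$. Since *win* is absorbing, it suffices to consider $t\le R$.

Take the first $r=\lceil\log_2R\rceil$ primes. Their product is at least $R$, and each is $O(r^2)$. Give agent 3 a rule $((\top^p)^*\cdot\top^j,0)$ for each of these primes $p$ and each $0\le j<p$ with $j\not\equiv t\pmod p$, followed by $(\top^*,a)$. This strategy first plays $a$ on the history of length $t$, so it produces $\pi^{a,t}$. Its complexity is $O(r^5)$, and we take $k'$ to be this bound. It is polynomial in $S$ and independent of the writers' strategies.

Let $T$ be the earliest time at which any $\pi^{a,t}$ reaches *win*. Let $o^{a,t}$ be the observation sequence of writer $a$ when she is reset exactly at times $1$ and $t$. It depends only on her own strategy, because her actions depend only on her observations. We count its blocks from time $t$.

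*Claim. If block $i$ of some $o^{a,t}$ ends by time $T$, then it equals $\mathrm{next}^i(C)$ for an initial $C$.*

We use induction on $i$, for all $a$ and $t$ at once. The play $\pi^{a,t}$ never reaches *lose* and does not reach *win* before $T$. So test $(a,t)$ does begin, and the checks at $t_1,\dots,t_{i+1}$ are performed and succeed. Up to time $t_{i+1}$, writer $a$ observes $o^{a,t}$ and the other writer observes $o^{\bar a,t_1}$.

For $i=0$, the claim is the first check. For $i\ge1$, the checks show that $\bar a$ observes $\#$ in the interval $(t_1,t_{i+1}]$ exactly at $t_2,\dots,t_{i+1}$. Thus block $i$ of $o^{a,t}$ is the image under $\mathrm{next}$ of block $i-1$ of $o^{\bar a,t_1}$. The latter also ends at $t_{i+1}\le T$, so the induction hypothesis proves the claim.

At time $T$ some play enters *win*, so an accepting block of some $o^{a,t}$ ends at $T$. If no test has begun in that play, it is a block of $o^{1,1}$. By the claim, $w$ is accepted.

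For polynomial $S$, the bounds can be written in unary in polynomial time. For $S=2^{|w|^{O(1)}}$, they can be written in binary in polynomial time. This proves both lower bounds. ∎

*Remark 1.* Replace agent 3 by a uniformly random choice. Then each $\pi^{a,t}$ has positive probability. So in stochastic games, both lower bounds hold for two agents and the question whether $\exists s_1^{\le k}\exists s_2^{\le k}(1,s_1)(2,s_2)\mathbb E^0\mathbf F\,\mathsf{win}$ has value $1$.

*Remark 2.* The strategy of agent 3 shows that a play can take superpolynomially many steps to become periodic. The bound $k|V|$ used for this purpose by Belardinelli et al. (2022) should therefore be replaced by the exponential number of state-memory tuples. Our proof does not rely on their theorem.

### 6.2 Upper Bound

We first turn terms into constraints. We then express expectations by shallow terms, and finally eliminate the randomised quantifiers.

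**Lemma 1.** *Let $e$ be a term of depth $D\ge 2$ in at most $m\ge 1$ variables. Constraints for $e>0$ and for $e\ge0$, of length $2^{(mD)^{O(1)}}$, can be computed in space $(mD)^{O(1)}$.*

*Proof.* Represent each subterm by a numerator $\alpha$ and a nowhere vanishing denominator $\beta$, both division-free. Use the ordinary rules for $+,-,\times$, and the pair $(\operatorname{sgn}(\alpha\beta),1)$ for a sign. The quotient of $(\alpha_1,\beta_1)$ by $(\alpha_2,\beta_2)$ is

$$\big(\alpha_1\beta_2z,\ \beta_1(\alpha_2+1-z)\big),\qquad z=\operatorname{sgn}(\alpha_2)^2 .$$

This gives a division-free term for $\operatorname{sgn}e$, of depth $D'=O(D)$, whose root is a sign node.

Let $Y_j$ be the set of value vectors that the sign nodes of height at most $j$ take on $\mathbb R^m$. The set $Y_0$ contains only the empty vector. Take $\tau\in Y_j$ and a sign node $g$ of height at most $j+1$. Replacing the maximal sign nodes below $g$ by their values in $\tau$ turns the argument of $g$ into a polynomial $P_{g,\tau}$.

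This polynomial has degree at most $2^{D'}$, and the absolute values of its coefficients sum to at most $2^{2^{D'}}$. It can be expanded in $D'$ passes of polynomial addition and multiplication. Each pass takes space polylogarithmic in the data length $2^{O(mD)}$.

By induction on height, a point $\mathbf x$ yields an extension $\tau'$ of $\tau$ exactly when

$$\operatorname{sgn}P_{g,\tau}(\mathbf x)=\tau'(g)\quad\text{for all sign nodes $g$ of height at most } j+1.\tag{2}$$

By Fact 2, each $\tau$ has $2^{O(mD)}$ extensions in $Y_{j+1}$, and they can be listed in space $(mD)^{O(1)}$. Hence $|Y_{D'}|\le2^{O(mD^2)}$, and the composition principle lists $Y_{D'}$ in space $(mD)^{O(1)}$. Output the disjunction of the conditions (2) over the vectors in $Y_{D'}$ with an allowed sign at the root. ∎

**Skeletons.** From now on, "polynomial" means polynomial in $n$. Substituting shallow terms into one another through polynomially many layers, with one fixed polynomial bound for all layers, gives a shallow term. Indeed, depths add up, and so do the stack frames of the printing procedures. In particular, the value of a condition of size at most $n$ in a state is a shallow term without variables. By Lemma 1, we can decide in polynomial space whether the condition holds.

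A *skeleton* is a strategy in which each distribution $\mu_i$ is replaced by a nonempty set $C_i$ of actions, subject to the same availability requirement. Skeletons of complexity at most $n$ have polynomial length. Availability is a reachability question in the position automata, so these skeletons can be enumerated in polynomial space. Pure strategies are the skeletons in which all $C_i$ are singletons.

Rename the strategy variables apart. For each variable $s$ with a randomised quantifier, introduce real *parameters* $x_{s,i,c}$ for $i\le k$ and $c\in\mathrm{Ac}$. There are at most $n^3$ of them.

A *context* $\kappa$ gives a skeleton to each variable in scope, and a variable or explicit strategy to each bound agent. A parameter vector $\mathbf x$ is *valid* for $\kappa$ if $(x_{s,i,c})_c$ is a distribution with support in $C_i$, for each rule $i$ of each randomised variable $s$ in scope. Validity is a constraint of polynomial length. The pairs $(\kappa,\mathbf x)$ with $\mathbf x$ valid describe exactly the assignments that arise in evaluating the sentence. We write $[\![\varphi]\!]_{\kappa,\mathbf x}$ for the corresponding value.

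**Lemma 2.** *Let $P$ be an $M\times M$ stochastic matrix, and let $A,B$ be sets of states given by indicator vectors. The following have terms in these data and $\lambda$, of depth $O(\log^2M)$ and printable in space $(\log M)^{O(1)}$:*

1. *the probabilities $\Pr_q(A\,\mathbf U\,B)$ of reaching $B$ through $A$ from $q$;*
2. *the entries of $R_\lambda=(1-\lambda)(I-\lambda P)^{-1}$ for $0\le\lambda<1$, and of $R_1=\lim_m\frac1m\sum_{i<m}P^i$.*

*Proof.* For the first item, let $P_0$ be $P$ with the rows outside $A\setminus B$ set to zero. The states of $A\setminus B$ where the probability is positive form the set

$$W=\{q\in A\setminus B:((I+P_0)^M\mathbf 1_B)_q>0\}.$$

Its indicator vector is computed by repeated squaring. Let $P_W$ be $P$ with the rows outside $W$ set to zero. The desired vector $z$ satisfies $z=\mathbf 1_B+P_Wz$. From every state of $W$ the chain can leave $W$, so $P_W^m\to0$. Thus $z=(I-P_W)^{-1}\mathbf 1_B$, and Fact 1 applies.

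For the second item, Fact 1 handles $\lambda<1$. Put $G=I-P$. By the mean ergodic theorem for stochastic matrices, $\mathbb R^M=\ker G\oplus\operatorname{im}G$, and $R_1$ is the projection onto the first summand.

Write the characteristic polynomial of $G$ as $X^j\rho(X)$ with $\rho(0)\ne0$. Since $G$ is invertible on its image, $\rho$ is the characteristic polynomial of that restriction. So $\rho(G)$ vanishes on $\operatorname{im}G$ and equals $\rho(0)I$ on $\ker G$. Hence $R_1=\rho(G)/\rho(0)$. We compute this expression for every candidate $j$, and select the first nonzero coefficient by sign tests. ∎

**Lemma 3.** *Let $\mathbb E^\lambda\psi$ be a subformula with arguments $\varphi_1,\dots,\varphi_r$, let $\kappa$ be a context for it, and let $v$ be a state. There is a shallow term in $\mathbf x$ and variables $y_{i,w}$, for $i\le r$ and $w\in V$, that equals $[\![\mathbb E^\lambda\psi]\!]_{\kappa,\mathbf x}(v)$ whenever $\mathbf x$ is valid and $y_{i,w}=[\![\varphi_i]\!]_{\kappa,\mathbf x}(w)$.*

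*Proof.* Let $\pi$ be the random play. Let $Z_i$ consist of $\pi_i$ and the agents' memories after $\pi_0\cdots\pi_i$. This is a Markov chain on a set $Q$ with $\log|Q|\le\log|V|+n|\mathrm{Ag}|$.

Consider a state of this chain with game component $w$. The probability of moving to $w'$, with the correspondingly updated memories, is

$$\sum_{\mathbf c}\delta(w,\mathbf c)(w')\prod_{a}\mu_a(c_a).$$

Here $\mu_a$ is the distribution in the rule selected for $a$, so $\mu_a(c_a)$ is a parameter or a constant. Some tuples in $Q$ select no rule, or a rule with an unavailable action. These are unreachable, and we give them self-loops. The initial distribution $\nu$ and the stochastic matrix $P$ thus have shallow entries.

We process the path subformulas $\theta$ of $\psi$ bottom-up, treating the arguments as atoms, and refine the chain as we go. For each processed $\theta$ we keep an ordered index set $I_\theta$, a map $\iota_\theta:Q\to I_\theta$, and terms $c_{\theta,j}$ for $j\in I_\theta$, such that

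$$[\![\theta]\!]_{\kappa,\mathbf x}(\pi_{\ge i})=c_{\theta,\iota_\theta(Z_i)}\quad\text{for all }i.\tag{3}$$

The sets $Q$ and $I_\theta$, and the maps $\iota_\theta$, will not depend on the real variables.

*Arguments and functions.* For $\theta=\varphi_i$, take $I_\theta=V$, let $\iota_\theta$ return the game state, and put $c_{\theta,w}=y_{i,w}$. For $\theta=f(\theta_1,\dots,\theta_m)$, take the product of the index sets and the tuple of the maps. Its terms are obtained by applying the term for $f$. The chain is unchanged in both cases.

*Temporal operators.* For these we define a measurable map $g:Q^\omega\to I_\theta$ such that $c_{\theta,g(Z_{\ge i})}$ is the value of $\theta$ at time $i$. We also give a map $h$ satisfying

$$g(z)=h\big(z_0,z_1,g(z_{\ge1})\big)\quad\text{for all }z\in Q^\omega,\tag{4}$$

and we compute $u(q,j)=\Pr_q(g=j)$ in the current chain.

For $\theta=\mathbf X\theta_1$, reuse the indices and terms of $\theta_1$. Put

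$$g(z)=\iota_{\theta_1}(z_1),\qquad h(q,q',j')=\iota_{\theta_1}(q'),\qquad u(q,j)=\sum_{q'}P(q,q')\,[\iota_{\theta_1}(q')=j].$$

For $\theta=\theta_1\mathbf U\theta_2$, let $I_\theta$ be the disjoint union of $I_{\theta_1}$ and $I_{\theta_2}$, with the inherited terms $c_j$. Write $a_l(q)=c_{\theta_l,\iota_{\theta_l}(q)}$ for $l=1,2$, and set

$$\mathrm{val}(z)=\sup_i\min\Big(a_2(z_i),\ \min_{i'<i}a_1(z_{i'})\Big).$$

Only finitely many numbers occur, so the supremum is attained and equals some $c_j$. Let $g(z)$ be the least such $j$. Let $h(q,q',j')$ be the least $j$ with $c_j=\max(a_2(q),\min(a_1(q),c_{j'}))$. The expansion law for until gives (4). If $j$ is the least index with value $c_j$, then

$$u(q,j)=\Pr\nolimits_q\big(\{a_1\ge c_j\}\,\mathbf U\,\{a_2\ge c_j\}\big)-\Pr\nolimits_q\big(\{a_1>c_j\}\,\mathbf U\,\{a_2>c_j\}\big).$$

Otherwise $u(q,j)=0$. Lemma 2 gives terms for $u$, and comparisons give terms for $[j=h(q,q',j')]$.

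*Refinement.* In both temporal cases, put $Z'_i=(Z_i,g(Z_{\ge i}))\in Q\times I_\theta$. Define $\nu'(q,j)=\nu(q)u(q,j)$. If $u(q,j)>0$, define

$$P'\big((q,j),(q',j')\big)=\frac{P(q,q')\,[j=h(q,q',j')]\,u(q',j')}{u(q,j)} .$$

If $u(q,j)=0$, give $(q,j)$ a self-loop. By (4) and the Markov property, the numerators in a row sum to $u(q,j)$. So $P'$ is stochastic.

We check that $Z'$ is the Markov chain given by $\nu'$ and $P'$. Again by (4) and the Markov property, the probability that $Z'_i=(q_i,j_i)$ for all $i\le m$ is

$$\nu(q_0)\Big(\prod_{i<m}P(q_i,q_{i+1})\,[j_i=h(q_i,q_{i+1},j_{i+1})]\Big)u(q_m,j_m).$$

If all $u(q_i,j_i)$ are positive, the corresponding product of entries of $\nu'$ and $P'$ telescopes to this expression. Otherwise the event has probability zero. The product then vanishes too, at the factor entering the first pair with $u(q_i,j_i)=0$.

Replace $Z$ by $Z'$. Let $\iota_\theta$ be the second projection, and compose the earlier maps with the first projection. This establishes (3) for $\theta$ and preserves it for the earlier formulas.

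*Size and depth.* By induction, $|I_\theta|\le(2|V|)^{|\theta|}$. This bound does not involve the current $Q$. Hence all refinements together increase $\log|Q|$ by at most $|\psi|^2\log(2|V|)$, and $\log|Q|$ stays polynomial. Each of the at most $|\psi|$ stages is therefore a shallow layer.

At the end, let $a(q)=c_{\psi,\iota_\psi(q)}$. By (3), the expected value of $\psi$ at time $i$ is $\nu P^ia$. The required value is thus $\nu R_\lambda a$, which is shallow by Lemma 2. ∎

**Lemma 4.** *If a subformula $\varphi$ contains no randomised quantifier, then for each context $\kappa$ and state $v$, some shallow term equals $[\![\varphi]\!]_{\kappa,\mathbf x}(v)$ on all valid $\mathbf x$.*

*Proof.* A proposition is a rational constant, and functions are covered by (H). A binding only changes the context. The operator $K_a$ is a minimum over states. A pure quantifier is a maximum over $2^{n^{O(1)}}$ skeletons. Lemma 3 handles $\mathbb E^\lambda$. Each operator contributes one shallow layer, and there are at most $|\varphi|$ layers. ∎

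*Proof of the upper bounds in Theorem 1.* For a state subformula $\varphi$, a context $\kappa$ and a state $v$, we compute constraints $\Gamma^<$ and $\Gamma^\le$ such that, for all valid $\mathbf x$ and all real $y$,

$$\Gamma^{\bowtie}_{\varphi,\kappa,v}(\mathbf x,y)\iff y\bowtie[\![\varphi]\!]_{\kappa,\mathbf x}(v)\qquad(\bowtie\ \in\{<,\le\}).$$

Then $\Gamma^=:=\Gamma^\le\wedge\neg\Gamma^<$ defines the value itself. There are four cases.

*(i) No randomised quantifier occurs in $\varphi$.* Apply Lemma 1 to $e-y$, where $e$ is the term from Lemma 4. In the remaining cases, $\varphi$ contains a randomised quantifier.

*(ii) Operators that do not increase $d$.* Disjunctions and pure quantifiers are finite maxima, so we take disjunctions of the constraints of the arguments. For $K_a$ we take conjunctions. A binding changes only the context. For negation, put

$$\Gamma^<_{\neg\varphi'}(\mathbf x,y)=\neg\Gamma^\le_{\varphi'}(\mathbf x,-y),\qquad\Gamma^\le_{\neg\varphi'}(\mathbf x,y)=\neg\Gamma^<_{\varphi'}(\mathbf x,-y).$$

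*(iii) A randomised quantifier with argument $\varphi'$.* Let $\mathbf x'$ be its parameters. Let $\kappa'$ range over the extensions of $\kappa$ by skeletons within its bounds. By the definition of a supremum,

$$
\begin{aligned}
\Gamma^<(\mathbf x,y)&\iff\exists\mathbf x'\bigvee_{\kappa'}\Big(\mathrm{valid}_{\kappa'}(\mathbf x,\mathbf x')\wedge\Gamma^<_{\varphi',\kappa',v}(\mathbf x,\mathbf x',y)\Big),\\
\Gamma^\le(\mathbf x,y)&\iff\neg\exists y'\big(y'<y\wedge\neg\Gamma^<(\mathbf x,y')\big).
\end{aligned}
$$

Apply Fact 3 twice. The supremum need not be attained.

*(iv) Another function, or an expectation.* By (H) or Lemma 3, the value is a shallow term $e(\mathbf x,\mathbf y)$ in the parameters and the values $y_{i,w}$ of the arguments $\varphi_i$. For a function, only $w=v$ is needed. Then

$$\Gamma^{\bowtie}(\mathbf x,y)\iff\exists\mathbf y\Big(y\bowtie e(\mathbf x,\mathbf y)\ \wedge\ \bigwedge_{i,w}\Gamma^=_{\varphi_i,\kappa,w}(\mathbf x,y_{i,w})\Big).$$

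There are at most $n^2$ new variables. Apply Lemma 1 to the first conjunct, and then Fact 3.

*Space.* Let $s(\varphi)$ be the logarithm of the maximum length of the constraints for $\varphi$, over all contexts and states. Let $s'$ be the maximum of $s$ over its arguments. Every step involves polynomially many real variables and combines $2^{n^{O(1)}}$ constraints. So there is a fixed polynomial $p=p(n)\ge2$ with

$$s(\varphi)\le\begin{cases}p&\text{in case (i)},\\ s'+p&\text{in case (ii)},\\ p\,(s'+p)&\text{in cases (iii) and (iv)}.\end{cases}$$

The last two cases are exactly those that increase $d$. By induction,

$$s(\varphi)\le|\varphi|\,p^{\,d(\varphi)+1}.$$

By Lemma 1 and Fact 3, each step uses space polynomial in $n$ and this bound. There are $O(|\varphi|)$ layers of steps, so the composition principle gives total space $n^{O(d(\varphi)+1)}$.

For the input sentence, no parameters remain. We decide whether $\Gamma^=(y)\wedge y\in J$ is satisfiable by listing its sign vectors with Fact 2, within the same space bound.

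For unary bounds, $n\le2N$, so fixed depth gives polynomial space. For binary bounds, $n\le N+2^N$ and $d(\varphi)\le N$, so the space is $2^{O(N^2)}$. Together with Sec. 6.1, this proves Theorem 1. ∎

### 6.3 Consequences and Limits

A game is *succinct* if its states are bit strings and $V,L,\delta,\ell$ and the relations $\sim_a$ are given by Boolean circuits. Agents, actions and propositions are still listed explicitly.

**Corollary 1.** *Assume (H). For sentences with no randomised quantifier inside an expectation, the space bound of Theorem 1 also holds on succinct games. In particular, succinct model checking of NatSL[$\mathcal F$] with unary bounds is in PSPACE.*

*Proof.* Enumerating skeletons, evaluating conditions, and summing or minimising over states or action profiles require only that these objects have names of polynomial length. In Lemma 4, the variables $y_{i,w}$ are replaced by terms before Lemma 1 is applied. The inequality $|V|\le n$ is needed only to count the variables for an expectation in case (iv), and the hypothesis excludes that case. ∎

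**Corollary 2.** *Model checking memoryless PSL is in EXPSPACE, and in PSPACE for each fixed formula. Model checking NatPATL\* is in PSPACE under the memoryless semantics of Berthon et al. (2024, Definition 3), in which both the coalition and its opponents use memoryless randomised natural strategies.*

*Proof.* The claims for PSL follow from Proposition 2 and Theorem 1.

A NatPATL\* modality asks for coalition strategies of complexity at most $k$ that meet a probability threshold for a path formula, against all strategies of the opponents. Conditions in that logic are propositional, and the last rule is pure. Sec. 6.2 applies unchanged to this format, since its conditions can be evaluated and its skeletons enumerated in polynomial space.

Every such memoryless strategy is equivalent to one with a rule for each label set that occurs in the game, followed by a default rule. This has complexity $O(|V|\,|\mathrm{AP}|)$. We can therefore impose this bound on the opponents and cap $k$ at it. An innermost modality becomes a sentence with prefix $\tilde\exists\,\tilde\forall$ and depth at most $2$. Evaluate it at every state, record the answers in a fresh proposition that guards may not use, and repeat. ∎

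**Proposition 3.** *There is a fixed $\mathcal F$ satisfying (H) for which model checking with unary bounds and unrestricted randomisation depth is NEXPTIME-hard, with or without recall.*

*Proof.* We reduce from the first-order theory of the real field, which is NEXPTIME-hard already without multiplication (Berman, 1980). After a polynomial rewriting, all atoms have the form $x=1$, $x+y=z$ or $xy=z$.

Take a game with one agent and two actions, which lead to states where $p$ has weight $1$ and $-1$ respectively. As $s$ ranges over the strategies of complexity at most $2$, the value $z_s$ of $(1,s)\mathbb E^0\mathbf Xp$ ranges over $[-1,1]$.

Represent a real variable by two strategy variables $s,s'$, standing for $z_s/z_{s'}$. This quotient ranges over $\mathbb R$. Each kind of atom becomes a fixed $\pm1$-valued function of at most six such values, and this function is computed by a term. Replace real quantifiers by randomised quantifiers. The resulting sentence has value $1$ exactly when the original one is true. ∎

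## 7 Conclusion

Under (H), the PSPACE bound for Natural Strategy Logic extends to stochastic games, randomised strategies with recall and long-run expected values, provided that size bounds are unary and randomisation depth is bounded. With recall and binary bounds, both the original logic and the full extension are EXPSPACE-complete.

Two cases are not classified here. For unary bounds and unrestricted depth, the problem is in EXPSPACE and at least as hard as the first-order theory of the reals. A smaller upper bound would therefore also improve the EXPSPACE bound of Ben-Or et al. (1986) for that theory. For memoryless strategies with binary bounds, our upper bound applies, but the matching lower bound of Sec. 6.1 uses recall.

## References

- Almagor, S., Boker, U., and Kupferman, O. (2016). Formally reasoning about quality. *J. ACM* 63(3).
- Alur, R., Henzinger, T. A., and Kupferman, O. (2002). Alternating-time temporal logic. *J. ACM* 49(5).
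- Aminof, B., Kwiatkowska, M., Maubert, B., Murano, A., and Rubin, S. (2019). Probabilistic Strategy Logic. *IJCAI*, 32–38.
- Aruta, M., Improta, F., Malvone, V., and Murano, A. (2025). When natural strategies meet fuzziness and resource-bounded actions. arXiv:2512.20457.
- Baier, C., Brázdil, T., Größer, M., and Kučera, A. (2012). Stochastic game logic. *Acta Informatica* 49.
- Belardinelli, F., Jamroga, W., Malvone, V., Mittelmann, M., Murano, A., and Perrussel, L. (2022). Reasoning about human-friendly strategies in repeated keyword auctions. *AAMAS*. arXiv:2201.09616.
- Ben-Or, M., Kozen, D., and Reif, J. (1986). The complexity of elementary algebra and geometry. *J. Comput. Syst. Sci.* 32(2).
- Berkowitz, S. J. (1984). On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18(3).
- Berman, L. (1980). The complexity of logical theories. *Theor. Comput. Sci.* 11.
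- Berthon, R., Katoen, J.-P., Mittelmann, M., and Murano, A. (2024). Natural strategic ability in stochastic multi-agent systems. *AAAI*. Extended version: arXiv:2401.12170.
- Borodin, A. (1977). On relating time and space to size and depth. *SIAM J. Comput.* 6(4).
- Courcoubetis, C. and Yannakakis, M. (1995). The complexity of probabilistic verification. *J. ACM* 42(4).
- Cucker, F. and Grigoriev, D. (1997). On the power of real Turing machines over binary inputs. *SIAM J. Comput.* 26(1).
- He, Y., Mittelmann, M., Murano, A., and Thielscher, M. (2026). The complexity of verifying strategic abilities in succinct multiagent systems. arXiv:2610.18249.
- Hutschenreiter, L., Baier, C., and Klein, J. (2017). Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. arXiv:1709.02093.
- Jamroga, W., Malvone, V., and Murano, A. (2019a). Natural strategic ability. *Artif. Intell.* 277.
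- Jamroga, W., Malvone, V., and Murano, A. (2019b). Natural strategic ability under imperfect information. *AAMAS*.
- Koiran, P. and Perifel, S. (2009). VPSPACE and a transfer theorem over the reals. *Comput. Complexity* 18. Numbering as in arXiv:cs/0610009.
- Mogavero, F., Murano, A., Perelli, G., and Vardi, M. Y. (2014). Reasoning about strategies: On the model-checking problem. *ACM Trans. Comput. Log.* 15(4).
- Pnueli, A. and Rosner, R. (1990). Distributed reactive systems are hard to synthesize. *FOCS*.
- Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symb. Comput.* 13(3).
- Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. *STOC*.
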